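\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\val}{\bm{\alpha}}
\newcommand{\vga}{\bm{\gamma}}

\title{Degrees of Nonuniqueness for Chebyshev Polynomials\\ of the Second Kind on Unions of Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monic polynomial of least $L_1$-norm on a union $K$ of $L$ compact intervals is not always unique. This article describes the set of degrees at which uniqueness fails. Either this set has positive density, or its cardinality is bounded in terms of $L$ alone. The second case holds whenever the equilibrium masses of the intervals span a rational vector space of dimension larger than $L/2$, a threshold which is sharp for even $L$. For $L\le 4$, the set is always eventually periodic. For $L=5$, it need not be.
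\end{abstract}

\section{Introduction}

An $N$th Chebyshev polynomial of the second kind for the set
\begin{equation}\label{K}
K=\bigcup_{\ell=1}^L[a_\ell,b_\ell],\qquad a_1<b_1<a_2<\cdots<a_L<b_L,
\end{equation}
is a real monic polynomial of degree $N$ whose $L_1$-norm on $K$ is as small as possible, i.e.,
\begin{equation}\label{U}
\mathcal U_N^K\in\underset{P(x)=x^N+\cdots}{\rm argmin}\ \int_K|P(x)|\,dx .
\end{equation}
The minimizers form a compact convex set. We write $d_N$ for its dimension, so that uniqueness means $d_N=0$. For one interval, uniqueness always holds by the Korkin--Zolotarev theorem, and we assume from now on that $L\ge2$.

Foucart and Lasserre \cite{FL} note that uniqueness already fails for $N=1$ and two symmetric intervals. They show that a minimizer is unique exactly when it has $N$ simple roots inside $K$, and they assume uniqueness to obtain convergence of the whole sequence of their semidefinite approximations. Their criterion concerns one degree at a time and presupposes that a minimizer is known. Here we fix $K$ and ask: \emph{at which degrees $N$ does uniqueness fail?}

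For a given degree, problem \eqref{U} is well understood. It was treated by Akhiezer \cite{Akh} for two intervals and reduced to moment problems by Akhiezer and Krein, see \cite[Chapter VIII]{KN}. Peherstorfer \cite{Peh} solved it in terms of orthogonal polynomials, and Yuditskii \cite{Yud} extended the theory to entire functions. The closest result we know on the pattern of exceptional degrees concerns a neighboring problem. Zannier \cite[Theorem 1.1]{Zan} proved that, in the continued fraction of the square root of a polynomial, the degrees of the partial quotients are eventually periodic. Both problems are governed by the multiples of one point in a hyperelliptic Jacobian, so one may expect $(d_N)$ to be eventually periodic, too. This turns out to be true up to four intervals and false for five.

The first result of this article holds for all $L$. Let $\mu_K$ be the equilibrium measure of $K$ and let
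\begin{equation}\label{s}
s:=\dim_\Q\,{\rm span}_\Q\big\{\mu_K([a_\ell,b_\ell]),\ \ell=1:L\big\}.
\end{equation}
Theorem \ref{ThmGen} states that the degrees of nonuniqueness either have positive density or number at most $c(L)$, a constant independent of the endpoints. It also states that
\[
d_N\le\max\{0,\,L+1-2s\}\qquad\mbox{for all but at most $c(L)$ degrees $N$.}
\]
The proof follows Zannier's general strategy. It relies on the uniform Mordell--Lang theorem of Gao, Ge, and K\"uhne \cite{GGK} and on a dimension count which goes back to Debarre and Fahlaoui~\cite{DF}.

The second result settles the matter of periodicity. Theorem \ref{ThmFour} lists the possible behaviors of $(d_N)$ when $L\le4$, all of which are eventually periodic. Theorem \ref{ThmFive} produces a union of five intervals whose degrees of nonuniqueness are not eventually periodic. The reason for the contrast with continued fractions is that nonuniqueness involves inequalities as well as algebraic equations.

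Only the unweighted problem is considered, and the constant $c(L)$ is not made explicit. Standard facts on potential theory and on Jacobians are used freely, see \cite{Wid} and \cite[Chapter I]{ACGH}.

\section{Minimizers of a given degree}

This section expresses $d_N$ through a rotation of a torus. It recasts classical material, and proofs are included because the degenerate cases are the ones that matter here.

Set $g=L-1$ and call $G_j=(b_j,a_{j+1})$, $j=1:g$, the gaps of $K$. Let $\mathcal G$ and $\omega(z,\cdot)$ be the Green function and the harmonic measure of $\Omega=\overline{\C}\setminus K$, so that $\omega(\infty,\cdot)=\mu_K$. We write
\[
\omega_\ell(z)=\omega(z,[a_\ell,b_\ell]),\qquad u_j=\omega_{j+1}+\cdots+\omega_L,\qquad \vu=(u_1,\ldots,u_g),\qquad \vga=\vu(\infty).
\]
The function $\vu$ extends continuously to $K$, where it takes values in $\Z^g$. Let $R(x)=\prod_\ell(x-a_\ell)(x-b_\ell)$. The branch of $\sqrt R$ on $\C\setminus K$ which is positive on $(b_L,\infty)$ has sign $(-1)^{L-j}$ on $G_j$. It is well known that
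\begin{equation}\label{du}
\vu'(x)=\frac{\vq(x)}{\sqrt{R(x)}}\quad\mbox{on the gaps},\qquad\mbox{where}\quad \int_{G_k}\frac{q_j(x)}{\sqrt{R(x)}}\,dx=\delta_{j,k}
\end{equation}
and the entries of $\vq=(q_1,\ldots,q_g)$ form a basis of the real polynomials of degree less than $g$. We let $\vv\in\R^g$ act linearly on these polynomials through $\langle\vv,q_j\rangle=v_j$. Then $\vq(x)$ acts as evaluation at $x$. In particular, the vectors $\vq(x)$ taken at $g$ distinct points are linearly independent.

A \emph{gap set} is a subset of $G_1\cup\cdots\cup G_g$ with at most one point in each gap. The following is a known real form of Jacobi inversion, compare \cite{Wid,EY}.

\begin{prop}\label{PropInv}
For each $\val\in\T^g=\R^g/\Z^g$, there is a unique gap set $S$ with $\sum_{x\in S}\vu(x)=\val$ in~$\T^g$.
\end{prop}

\begin{proof}
Identify the two ends of each $\overline{G_j}$ to form a circle. We must show that the continuous map $(x_1,\ldots,x_g)\mapsto\sum_j\vu(x_j)$ from the product of these circles to $\T^g$ is bijective. By invariance of domain and compactness, injectivity is enough.

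Suppose that $x_j,x_j'\in[b_j,a_{j+1})$ and that $\sum_j(\vu(x_j)-\vu(x_j'))=(m_1,\ldots,m_g)\in\Z^g$. By \eqref{du},
\[
\sum_{j=1}^g\int_{G_j}\frac{f_j(x)Q(x)}{\sqrt{R(x)}}\,dx=0\quad\mbox{whenever }\deg Q<g,
\qquad f_j:=\mathbf 1_{(b_j,x_j)}-\mathbf 1_{(b_j,x_j')}-m_j .
\]
The values of $f_j$ lie among two consecutive integers, so $f_j$ does not change sign. Since $Q$ can be given any prescribed strict signs on the $g$ gaps, each $f_j$ vanishes almost everywhere. Looking near $a_{j+1}$ gives $m_j=0$, and then $x_j=x_j'$.
\end{proof}

We call $S$ the gap set of $\val$, and we write $\kappa(\val)=g-|S|$ for the number of gaps it leaves empty.

\begin{prop}\label{PropRot}
For every $N\ge0$, one has $d_N=\kappa(-(N+1)\vga)$.
\end{prop}

\begin{proof}
Put $n=N+1$, let $S$ be the gap set of $-n\vga$, and let $k=g-|S|$. By the choice of $S$, the measure $\nu=n\mu_K+\sum_{x\in S}\omega(x,\cdot)$ gives a positive integer mass to each interval of $K$. Hence
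\[
F(z):=C\prod_{x\in S}(z-x)\,\exp\Big(-\int\log(z-t)\,d\nu(t)\Big),\qquad
C:={\rm cap}(K)^n\exp\Big(-\sum_{x\in S}\mathcal G(x,\infty)\Big),
\]
is single-valued in $\Omega$, is real on $\R\setminus K$, and satisfies $F(z)\sim Cz^{-n}$ at infinity. The representation of Green functions by potentials gives $\log|F|=-n\mathcal G(\cdot,\infty)-\sum_{x\in S}\mathcal G(\cdot,x)$. Thus $|F|<1$ in $\Omega$, and for $t\in K$,
\[
F(t+i0)=e^{-i\theta(t)},\qquad \theta(t):=\pi\,\nu((t,\infty))-\pi\,|S\cap(t,\infty)| .
\]
With $h={\rm sgn}(\sin\theta)$, we claim that
\[
\log\frac{1+F(z)}{1-F(z)}=\frac12\int_K\frac{h(t)}{z-t}\,dt .
\]
Indeed, both sides vanish at infinity. In the upper half-plane, both have a bounded imaginary part, with boundary values $-\pi h/2$ almost everywhere on $K$ and $0$ off $K$. Expanding at infinity now shows that $\int_Kh(t)t^j\,dt$ equals $0$ for $j<N$ and $4C$ for $j=N$. Every monic $P$ of degree $N$ therefore satisfies
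\[
\int_K|P|\ge\int_KhP=4C,\qquad\mbox{with equality if and only if }hP\ge0\mbox{ on }K.
\]

On each interval of $K$, the function $\theta$ decreases strictly and continuously from one multiple of $\pi$ to another. So $h$ changes sign at exactly $\nu(K)-L=N-k$ interior points $\xi_1,\ldots,\xi_{N-k}$ of $K$, and $h=1$ just to the left of $b_L$. Moreover, $\theta(a_{j+1})-\theta(b_j)$ equals $\pi$ if $G_j$ meets $S$ and $0$ otherwise. Hence $h$ changes sign across $G_j$ exactly when $G_j\cap S=\emptyset$. The monic polynomials of degree $N$ with $hP\ge0$ on $K$ are consequently the
\begin{equation}\label{cube}
P(x)=\prod_{i=1}^{N-k}(x-\xi_i)\prod_{j:\,G_j\cap S=\emptyset}(x-t_j),\qquad t_j\in\overline{G_j}.
\end{equation}
These are the minimizers, and they form a set homeomorphic to a cube of dimension $k$.
\end{proof}

\begin{rk}
For $L=2$, the proposition says that uniqueness fails exactly when $(N+1)\mu_K([a_1,b_1])$ is an integer. For any $L$, it shows that $(d_N)$ is periodic when $s=1$.
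\end{rk}

\section{Unions of any number of intervals}\label{SecGen}

Let $X$ be the compact Riemann surface of $y^2=R(x)$, which has genus $g$. For $x$ in the closure of a gap, we write $x^+=(x,\sqrt{R(x)})\in X$. Branch points are identified with the endpoints of $K$. The Abel map
\[
\phi(p)=\int_{a_1}^p\frac{\vq(x)\,dx}{y}
\]
takes values in the Jacobian $J=\C^g/\Lambda$ and is extended additively to divisors. We denote by $W_r$ the image of the effective divisors of degree $r$, for $r=0:g$. It is an irreducible subvariety of degree $g!/(g-r)!$ with respect to the principal polarization, by Poincar\'e's formula, and $W_g=J$.

The cycles over the gaps and over the intervals generate the homology of $X$. By \eqref{du}, we thus have $\Lambda=2\Z^g\oplus i\Lambda'$ for a lattice $\Lambda'\subset\R^g$. It follows that $\iota(\val):=2\val$ defines an injective homomorphism $\iota:\T^g\to J$. Complex conjugation acts on $X$ and on $J$, and it commutes with $\phi$. For a gap set $S$, put $\phi(S)=\sum_{x\in S}\phi(x^+)$. Since $2\phi$ vanishes at branch points, \eqref{du} gives
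\begin{equation}\label{double}
\phi(S)\in W_{|S|}\qquad\mbox{and}\qquad 2\phi(S)=\iota(\val)\qquad\mbox{when $S$ is the gap set of $\val$.}
\end{equation}

We need two facts about the varieties $W_r$. The first one is local. Vectors of $\R^g$ are added to points of $J$ through the quotient map $\C^g\to J$.

\begin{prop}\label{PropLoc}
Let $x_1,\ldots,x_r$ lie in the closures of distinct gaps, and let $V$ be a linear subspace of $\R^g$ such that $\sum_i\phi(x_i^+)+V\subseteq W_r$. For small $\vv\in V$, there are real points $p_i(\vv)$ of $X$, depending analytically on $\vv$, such that $p_i(\mathbf 0)=x_i^+$ and, along short paths,
\begin{equation}\label{loc}
\sum_{i=1}^r\int_{x_i^+}^{p_i(\vv)}\frac{\vq(x)\,dx}{y}=\vv .
\end{equation}
\end{prop}

\begin{proof}
The form $dx/y$ has no zero and no pole at finite points. So the partial derivatives of $(p_1,\ldots,p_r)\mapsto\sum_i\phi(p_i)$ at $(x_1^+,\ldots,x_r^+)$ are nonzero multiples of the independent vectors $\vq(x_i)$, and this map is a local embedding. The same independence and the Riemann--Roch theorem show that $D=\sum_ix_i^+$ is equivalent to no other effective divisor. By Abel's theorem and compactness, every point of $W_r$ close to $\phi(D)$ is the image of a divisor close to $D$. This gives a unique solution of \eqref{loc} near $D$, analytic in $\vv$. Its conjugate is also a solution, so it is real.
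\end{proof}

The second fact is \cite[Theorem 1.1]{GGK}, which we quote for subgroups of rank at most one.

\begin{prop}\label{PropML}
Let $W$ be an irreducible closed subvariety of a polarized complex abelian variety $\mathcal A$, and let $\Gamma'\subseteq\mathcal A$ be a subgroup of rank at most one. Then $W\cap\Gamma'$ is covered by translates of abelian subvarieties, all contained in $W$, whose number is bounded in terms of $\dim\mathcal A$ and $\deg W$ only.
\end{prop}

We can now state the general result.

\begin{thm}\label{ThmGen}
There is a constant $c(L)$ such that the following holds for every set \eqref{K}.
\begin{enumerate}
\item[(i)] For each $k$, the set $\{N:d_N=k\}$ has a natural density $\delta_k$, and $\delta_0>0$.
\item[(ii)] For all but at most $c(L)$ degrees $N$, the value $k=d_N$ satisfies
\[
\delta_k>0\qquad\mbox{and}\qquad k\le\max\{0,\,L+1-2s\}.
\]
\end{enumerate}
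In particular, the degrees of nonuniqueness either have positive density or number at most $c(L)$, and the latter holds whenever $s>L/2$.
\end{thm}

\begin{proof}
Let $\Gamma$ be the closure of $\Z\vga$ in $\T^g$ and let $H$ be its identity component, which has finite index. By Kronecker's theorem, $H$ is the image of a subspace $V\subseteq\R^g$ of dimension $s-1$. We call a point $\val\in\Gamma$ with gap set $S$ \emph{stable} if
\[
\phi(S)+V\subseteq W_{|S|}.
\]
In this case, with $r=|S|$, Proposition \ref{PropLoc} provides gap sets $\{x_1(\vv),\ldots,x_r(\vv)\}$, analytic in small $\vv\in V$ and equal to $S$ at $\vv=\mathbf 0$, such that
\begin{equation}\label{move}
\sum_{i=1}^r\big(\vu(x_i(\vv))-\vu(x_i(\mathbf 0))\big)=\vv .
\end{equation}
Hence $\kappa$ is constant on a neighborhood in $\Gamma$ of any stable point.

We first show that $-n\vga$ is stable for all but at most $c(L)$ integers $n$. There is nothing to prove if $V=\{\mathbf 0\}$. In general, let $S_n$ be the gap set of $-n\vga$. By \eqref{double}, the points $\phi(S_n)$ belong to the group $\Gamma'=\{\xi\in J:2\xi\in\iota(\Z\vga)\}$, which has rank at most one. Cover each $W_r\cap\Gamma'$ as in Proposition \ref{PropML}, and let $c(L)$ bound the total number of translates used for $r=0:g$. Assign to $n$ a translate containing $\phi(S_n)$, taken from the cover with $r=|S_n|$. Suppose that $n\ne n'$ are assigned the same member $\xi+\mathcal B$ of the same cover. Then $\mathcal B$ contains
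\[
2\phi(S_n)-2\phi(S_{n'})=\iota((n'-n)\vga).
\]
The closure of the multiples of $(n'-n)\vga$ contains $H$. So the closed group $\mathcal B$ contains $\iota(H)$, which is the image of $V$ in $J$, and both $-n\vga$ and $-n'\vga$ are stable. Each translate thus accounts for at most one unstable index.

Next, the unstable points form a null set for the Haar measure of $\Gamma$. To see this, fix $\val_0\in\R^g$ representing a point of $\Gamma$. By \eqref{double}, the gap set $S$ of $\val_0+\vv$, $\vv\in V$, satisfies $\phi(S)=\val_0+\vv+\xi$ for one of the finitely many $\xi\in J$ with $2\xi=0$. If $\val_0+\vv$ is unstable, then $\vv$ belongs to
\[
\{\vv'\in V:\ \val_0+\vv'+\xi\in W_{|S|}\},
\]
and this real-analytic subset of $V$ is proper, hence null. Only finitely many such subsets occur.

The set $\{\val\in\Gamma:\kappa(\val)=k\}$ therefore has a null boundary in $\Gamma$. The sequence $(-n\vga)$ is equidistributed in $\Gamma$, so by Proposition \ref{PropRot} the density $\delta_k$ exists and equals the Haar measure of this set. It is positive as soon as the set contains a stable point. This happens for $k=0$, because $d_0=0$ and $W_g=J$. We have proved (i) and the first assertion of (ii).

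It remains to establish that
\begin{equation}\label{bound}
\mbox{if $\val$ is stable and $k=\kappa(\val)\ge1$, then }k\le L+1-2s .
\end{equation}
Here $r=g-k$. Differentiating \eqref{move} shows that, for each small $\vv\in V$, the space $V$ lies in the span of the $\vq(x_i(\vv))$. Hence $V$ annihilates all the polynomials
\[
\prod_{i=1}^{r}(x-x_i(\vv))\prod_{i=1}^{k-1}(x-t_i),\qquad b_L<t_1<\cdots<t_{k-1},
\]
which are monic of degree $g-1$. They depend continuously on $(\vv,t_1,\ldots,t_{k-1})$, and injectively by \eqref{move}. The monic polynomials of degree $g-1$ annihilated by $V$ form an affine space of dimension $g-s$. Thus $(s-1)+(k-1)\le g-s$, which is \eqref{bound}.
\end{proof}

\begin{rk}
The threshold $L/2$ is sharp for even $L$. The equilibrium masses of $L/2$ intervals can be any positive numbers summing to one, by the comb construction described in \cite{ErY}. Choose them linearly independent over $\Q$, translate the intervals into $(0,\infty)$, and let $K$ be their preimage under $x\mapsto x^2$. Then $s=L/2$. For odd $N$, a unique minimizer would be odd and would vanish at $0\notin K$, contrary to \eqref{cube}. So uniqueness fails at every odd degree.
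\end{rk}

\section{Unions of at most four intervals}

For few intervals, the bound \eqref{bound} is restrictive enough to determine all possible behaviors.

\begin{thm}\label{ThmFour}
If $L\le4$, then $(d_N)$ is eventually periodic. More precisely, one of the following holds.
\begin{enumerate}
\item[(a)] $s=1$, the sequence $(d_N)$ is periodic, and $d_N=L-1$ whenever $(N+1)\vga\in\Z^g$.
\item[(b)] $s\ge2$, and $d_N=0$ with at most $c(L)$ exceptions.
\item[(c)] $s=2$, $L=4$, and $K$ is invariant under a real M\"obius involution. There is an integer $n_0$ such that $d_N=1$ whenever $n_0$ divides $N+1$, while $d_N=0$ for the other $N$ with at most $c(L)$ exceptions.
\end{enumerate}
\end{thm}

\begin{proof}
When $s=1$, statement (a) follows from Proposition \ref{PropRot}. Let $s\ge2$, and keep the notation of the previous proof. If $\kappa$ vanishes at all stable points, then (b) holds. Otherwise, let $\val$ be any stable point with $\kappa(\val)\ge1$. By \eqref{bound}, we have $L=4$, $s=2$, and $\kappa(\val)=1$. Write $V=\R\vv$. By \eqref{move}, there are analytic functions $x_1(t)\in G_i$ and $x_2(t)\in G_j$, with $i\ne j$, such that
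\begin{equation}\label{two}
\vv=\frac{x_1'(t)}{\sqrt{R(x_1(t))}}\,\vq(x_1(t))+\frac{x_2'(t)}{\sqrt{R(x_2(t))}}\,\vq(x_2(t)).
\end{equation}
Neither function is constant, since otherwise $\vq(x)$ would be parallel to $\vv$ for infinitely many $x$.

Apply \eqref{two} to the polynomial $(x-x_1(t))(x-x_2(t))$. With $m_k=\langle\vv,x^k\rangle$, this gives
\[
m_0x_1x_2-m_1(x_1+x_2)+m_2=0 .
\]
Suppose that $m_0m_2=m_1^2$. If $m_0=0$, then $m_1=m_2=0$, contradicting $\vv\ne\mathbf 0$. If $m_0\ne0$, then $(m_0x_1-m_1)(m_0x_2-m_1)=0$, so one of the two analytic functions is constant. Both cases being impossible, we have $x_2=\sigma(x_1)$ for the M\"obius involution $\sigma(x)=(m_1x-m_2)/(m_0x-m_1)$.

Now apply \eqref{two} to a nonzero polynomial $Q$ of degree at most two with $\langle\vv,Q\rangle=0$. After squaring, we find that the rational quadratic differential $Q(x)^2dx^2/R(x)$ is invariant under $\sigma$. Its points of odd order on $\overline\C$ are the eight endpoints of $K$. So $\sigma$ permutes these endpoints, and hence the eight arcs into which they cut $\R\cup\{\infty\}$. It maps $G_i$ onto $G_j$, and since the arcs lie alternately inside and outside $K$, it preserves $K$.

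By analytic continuation, the whole curve $x\mapsto\vu(x)+\vu(\sigma(x))$, $x\in\overline{G_i}$, runs along a line of direction $\vv$. The image of this line in $\T^3$ is $\val+H$. The two ends of the curve are points of $\Z^3$ whose $i$th coordinates differ by one. It follows that $\val\in H$ and that every nonzero point of $H$ has a gap set of the form $\{x,\sigma(x)\}$. Thus $\kappa=1$ on $H\setminus\{\mathbf 0\}$. Since $\val$ was arbitrary, $\kappa$ vanishes at all stable points outside $H$. As $\vga$ has infinite order, (c) holds with $n_0$ equal to the index of $H$ in $\Gamma$.
\end{proof}

\section{Unions of five intervals}

In the last proof, nonuniqueness spread from an arc of the circle $H$ to the whole circle. We now construct sets for which it does not. The source is an elliptic curve in $W_3$ which comes from a covering of degree four. Abelian varieties in $W_r$ not explained by coverings of degree at most $r$ were exhibited in \cite{DF}. What we need is a hyperelliptic instance with real branch points, with the right signs, and with enough parameters to adjust $\vga$.

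Fix $\rho,\eta,\lambda>0$ with $\rho+\eta<1$. Starting from $A=1$, $B=-x$, and $C=(x-\eta)/\rho$, define
\begin{gather*}
\Delta=(A-B)(B-C)(C-A),\qquad \Sigma=(A+B)(B+C)(C+A),\\
P_1=A^2(B^2-C^2),\qquad P_2=B^2(C^2-A^2),\qquad P_3=C^2(A^2-B^2),\qquad \Pi=\lambda P_1-P_3 .
\end{gather*}
The following identities hold for arbitrary $A,B,C$:
\begin{equation}\label{ids}
P_1+P_2+P_3=0,\qquad P_1P_2P_3=(ABC)^2\Delta\Sigma,\qquad BC\,P_1+CA\,P_2+AB\,P_3=ABC\,\Delta .
\end{equation}
In increasing order, the roots of $\Delta\Sigma$ are
\[
e_1=-1,\quad e_2=\eta-\rho,\quad e_3=\frac{\eta}{1+\rho},\quad e_4=\frac{\eta}{1-\rho},\quad e_5=\eta+\rho,\quad e_6=1,
\]
those of $\Delta$ being $e_1,e_3,e_5$. The quartic $\Pi=\lambda(B^2-C^2)+C^2(B^2-1)$ is negative at $e_1,e_3,e_4,e_6$, and it is positive at $\eta$ and near $\pm\infty$. So its roots satisfy $f_1<e_1$, $e_3<f_2<f_3<e_4$, and $e_6<f_4$. We consider the set
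\begin{equation}\label{K5}
K'=[f_1,e_1]\cup[e_2,e_3]\cup[f_2,f_3]\cup[e_4,e_5]\cup[e_6,f_4].
\end{equation}
In the next two propositions, all earlier notation refers to $K'$. In particular, $R$ is a positive multiple of $\Delta\Sigma\Pi$.

\begin{prop}\label{PropArc}
There is a nonzero $\vm\in\Z^4$, independent of $\rho,\eta,\lambda$, such that each set \eqref{K5} satisfies
\[
\kappa(t\vm)=1\qquad\mbox{and}\qquad\kappa(-t\vm)=0\qquad\mbox{for all sufficiently small }t>0 .
\]
\end{prop}

\begin{proof}
We first find the elliptic curve. Let $Y$ be the positive multiple of $y$ with $Y^2=\Delta\Sigma\Pi$. By \eqref{ids}, the functions
\[
\zeta=\frac{P_3}{P_1},\qquad w=\frac{ABC\,Y}{P_1^2}\qquad\mbox{satisfy}\qquad w^2=\zeta(\zeta+1)(\zeta-\lambda).
\]
They define a map $\psi$ from $X$ onto an elliptic curve $E$. This map has degree four, since $P_3$ is a quartic coprime to $P_1$. Its fiber over $o=(\lambda,0)$ consists of the branch points $f_1,\ldots,f_4$.

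Let $p=(\zeta_0,w_0)$ be a generic point of $E$, and put $M=BC-(1+\zeta_0)CA+\zeta_0AB$. At the four points of $\psi^{-1}(p)$, the identities \eqref{ids} give $M=ABC\,\Delta/P_1$, and then
\[
\frac{\Sigma M}{Y}=\frac{(ABC)^2\Delta\Sigma}{w_0P_1^3}=-\frac{\zeta_0(1+\zeta_0)}{w_0}.
\]
So the function $\Sigma M/Y+\zeta_0(1+\zeta_0)/w_0$ vanishes on $\psi^{-1}(p)$. It is not identically zero, because its first term is odd in $Y$ and its second term is a nonzero constant. Since $\deg(\Sigma M)\le5$, it has at most simple poles at $e_1,e_3,e_5,f_1,\ldots,f_4$ and no other poles. Hence the divisor $(e_1)+(e_3)+(e_5)+\psi^*(o)-\psi^*(p)$ is equivalent to an effective divisor of degree three. As $W_3$ is closed, we obtain
\begin{equation}\label{inW3}
\phi(e_i)+\phi(e_j)+\phi(e_k)+\mathcal E\subseteq W_3,\qquad \mathcal E:=\{\phi(\psi^*(o)-\psi^*(p)):p\in E\},
\end{equation}
for $(i,j,k)=(1,3,5)$. Changing the sign of $A$ or of $B$ leaves $P_1,P_2,P_3$, $\Delta\Sigma$, and $\mathcal E$ unchanged. The same argument therefore gives \eqref{inW3} for $(i,j,k)=(2,3,6)$ and $(4,5,6)$.

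The set $\mathcal E$ is the image of the Jacobian of $E$ under $\psi^*$, so it is an elliptic subgroup of $J$. It is invariant under conjugation because $\psi$ has real coefficients. Its tangent line in $\C^4$ meets $\Lambda$ in a lattice of rank two, which cannot lie in $i\R^4$. Adding a suitable lattice vector to its conjugate, we find a nonzero $\vm\in\Z^4$ on this line, and we take $\vm$ primitive. Proposition \ref{PropLoc} applies with $V=\R\vm$ to each of the three triples. Differentiating \eqref{loc}, we see that $\vm$ is a combination of $\vq(e_i),\vq(e_j),\vq(e_k)$. In particular, it annihilates the cubic $Q_{ijk}=(x-e_i)(x-e_j)(x-e_k)$.

We now determine signs. Write
\begin{equation}\label{m135}
\vm=\beta_1\vq(e_1)+\beta_3\vq(e_3)+\beta_5\vq(e_5).
\end{equation}
The cubic $Q_{236}$ is negative at $e_1$ and $e_5$, and $Q_{456}$ is negative at $e_1$ and $e_3$. So $\beta_5$ and $\beta_3$ are negative multiples of $\beta_1$. Replacing $\vm$ by $-\vm$ if necessary, the signs in \eqref{m135} are $(+,-,-)$. This computation also shows that the ray through $\vm$ depends continuously on $(\rho,\eta,\lambda)$. The parameter domain is connected and there are only countably many rational rays, so $\vm$ is constant.

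We also have $\vm=\beta_2\vq(e_2)+\beta_3'\vq(e_3)+\beta_6\vq(e_6)$. Any nontrivial linear relation among the vectors $\vq(x)$ at five increasing points is a multiple of a divided difference, so its coefficients strictly alternate in sign. Comparing with \eqref{m135}, the numbers $\beta_1,\,-\beta_2,\,\beta_3-\beta_3',\,\beta_5,\,-\beta_6$ alternate. Thus $\beta_3'<0$ and $\beta_6<0$. For the same reason, the coordinates of $\vq(e_3)$ in the basis
\begin{equation}\label{basis}
\vq(e_2),\quad\vq(f_2),\quad\vq(e_4),\quad\vq(e_6)
\end{equation}
have signs $(+,+,-,+)$. The last three coordinates of $\vm$ in this basis therefore have signs $(-,+,-)$. The first one is positive, because $\vm$ annihilates $Q_{456}$, which is negative at $e_2$ and $f_2$. Hence the coordinates of $-\vm$ in the basis \eqref{basis} have signs $(-,+,-,+)$.

Finally, we read these signs on $X$. Near an endpoint $e$ of a gap, parametrize the real points $p$ of $X$ by the local coordinate $\tau$ with $\tau^2=|x-e|$ and $\tau>0$ at the points $x^+$. Then $\int_e^p\vq\,dx/y$ is analytic in $\tau$, and it equals $\vu(x)$ modulo $\Z^4$ when $\tau>0$. Its derivative at $\tau=0$ is a positive multiple of $\varepsilon(e)\vq(e)$. Here $\varepsilon(e)$ is the sign of $\sqrt R$ on the gap if $e$ is the left end, and the opposite sign if $e$ is the right end. On the gaps $(e_1,e_2)$, $(e_3,f_2)$, $(f_3,e_4)$, $(e_5,e_6)$, the signs of $\sqrt R$ are $+,-,+,-$. Thus
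\[
\varepsilon=(+,-,-)\ \mbox{ at }(e_1,e_3,e_5),\qquad \varepsilon=(-,+,-,+)\ \mbox{ at }(e_2,f_2,e_4,e_6).
\]
These are exactly the signs found for $\vm$ and for $-\vm$. So, for small $t>0$, the three points which Proposition \ref{PropLoc} provides near $e_1,e_3,e_5$ for $\vv=t\vm$ all have $\tau>0$. They yield a gap set of $t\vm$ with three elements. Likewise, by the inverse function theorem at $(e_2,f_2,e_4,e_6)$, the vector $-t\vm$ is a sum of four such integrals, all with $\tau>0$. Its gap set has four elements.
\end{proof}

To make the rotation visit both arcs, we move the point at infinity. The next statement provides the room to do so.

\begin{prop}\label{PropOpen}
As $\rho,\eta,\lambda$ and $z>f_4$ vary, the vectors $\vu(z)$ fill a subset of $\R^4$ with nonempty interior.
\end{prop}

\begin{proof}
Write $z=\rho t$. It is equivalent to prove the assertion for the continuous map
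\[
\mathbf F(t,\rho,\lambda,\eta)=\Big(\omega_2(z),\ \frac{\omega_1(z)}{\omega_5(z)},\ \omega_5(z),\ \omega_3(z)\Big),
\]
whose entries are positive. We examine two successive limits.

As $\eta\to0$, the points $e_3,f_2,f_3,e_4$ tend to $0$, and $K'$ tends to
\[
K^0=[-f,-1]\cup[-\rho,\rho]\cup[1,f],\qquad f=\sqrt{1+\lambda(1-\rho^2)}.
\]
The functions $\omega_\ell$ are uniformly bounded. Comparison with the complement of a single slit shows that any of their limits has the expected boundary values on $K^0\setminus\{0\}$, and these values determine a bounded harmonic function. So, for $z>f$, the map $\mathbf F$ extends continuously to $\eta=0$. There $\omega_3=0$, while $\omega_1,\omega_2,\omega_5$ are the harmonic measures of $[-f,-1]$, $[-\rho,0]$, $[1,f]$ in $\overline\C\setminus K^0$.

Now take $\eta=0$ and let $\lambda\to0$, with $(t,\rho)$ in a compact subset of $\{t>1,\ 1/t<\rho<1\}$. Let $\mathcal G_\rho$ be the Green function of $\overline\C\setminus[-\rho,\rho]$, and let $U_\pm$ be the $\mathcal G_\rho$-potentials of the equilibrium measures of $\pm[1,f]$. Then $U_+$ equals $\log(1/\lambda)+O(1)$ on $[1,f]$, is $O(1)$ on $[-f,-1]$, and vanishes on $[-\rho,\rho]$. By the maximum principle and by symmetry,
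\[
U_+=\log(1/\lambda)\,\omega_5+O(\omega_1+\omega_5),\qquad U_-=\log(1/\lambda)\,\omega_1+O(\omega_1+\omega_5).
\]
Since $U_\pm(z)\to\mathcal G_\rho(z,\pm1)$, it follows that $\log(1/\lambda)\,\omega_5(z)\to\mathcal G_\rho(z,1)$ and $\log(1/\lambda)\,\omega_1(z)\to\mathcal G_\rho(z,-1)$. Moreover, $\omega_2$ differs by at most $\omega_1+\omega_5$ from the harmonic measure of $[-\rho,0]$ in $\overline\C\setminus[-\rho,\rho]$. Hence, uniformly on the compact set,
\begin{equation}\label{lim}
\mathbf F(t,\rho,\lambda,0)\underset{\lambda\to0}{\longrightarrow}
\Big(\frac1\pi\arccos\frac1t,\ \frac{\mathcal G_\rho(\rho t,-1)}{\mathcal G_\rho(\rho t,1)},\ 0,\ 0\Big).
\end{equation}

Say that the $i$th entry of a map \emph{separates} on a box if its supremum on the lower face of the $i$th variable is smaller than its infimum on the upper face. The first entry of the limit \eqref{lim} depends only on $t$ and increases strictly. For fixed $t$, the second entry is positive and tends to $0$ as $\rho\downarrow1/t$. So both separate on some rectangle $[t_1,t_2]\times[\rho_1,\rho_2]$ with $t_2-t_1$ small. We now choose four positive numbers in turn:
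\begin{itemize}
\item $\lambda_2$ so small that, for $\eta=0$ and $\lambda$ ranging over $(0,\lambda_2]$, one has $z>f$ and the first two entries of $\mathbf F$ still separate;
\item $\lambda_1<\lambda_2$ so small that the third entry separates for $\lambda\in[\lambda_1,\lambda_2]$, as \eqref{lim} allows;
\item $\eta_2<1-\rho_2$ so small that, for $\eta$ ranging over $[0,\eta_2]$, one has $z>f_4$ and these three entries still separate;
\item $\eta_1<\eta_2$ so small that the fourth entry, which vanishes at $\eta=0$, separates for $\eta\in[\eta_1,\eta_2]$.
\end{itemize}
All four entries separate on the resulting box. By the Poincar\'e--Miranda theorem, its image under $\mathbf F$ contains an open box.
\end{proof}

Combining the two propositions gives the announced example.

\begin{thm}\label{ThmFive}
There is a union $K$ of five intervals such that, for every integer $n_0\ge1$, each of the equalities $d_N=0$ and $d_N=1$ holds for infinitely many $N\equiv-1\pmod{n_0}$. Its degrees of nonuniqueness thus have positive density but are not eventually periodic.
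\end{thm}

\begin{proof}
The set $\Q^4+\sqrt2\,\vm$ is dense in $\R^4$. By Proposition \ref{PropOpen}, there are a set \eqref{K5} and a point $z>f_4$ such that $\vu(z)=\mathbf r+\sqrt2\,\vm$ with $\mathbf r\in\Q^4$. Let $K$ be the image of $K'$ under $x\mapsto1/(z-x)$. This map is increasing on $[f_1,f_4]$ and sends $z$ to infinity. By conformal invariance of harmonic measure, $K$ has the same function $\kappa$ as $K'$, and its rotation vector is $\vga=\mathbf r+\sqrt2\,\vm$.

Given $n_0$, let $n_1$ be a positive multiple of $n_0$ with $n_1\mathbf r\in\Z^4$. For $N+1=jn_1$, Proposition \ref{PropRot} gives
\[
d_N=\kappa(-jn_1\sqrt2\,\vm).
\]
Modulo one, the numbers $-jn_1\sqrt2$, $j\ge1$, accumulate at $0$ from both sides. By Proposition \ref{PropArc}, the values $d_N=1$ and $d_N=0$ both occur infinitely often along this progression. So no $n_0$ is an eventual period. The density is positive by Theorem \ref{ThmGen}.
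\end{proof}

\begin{rk}
By \eqref{double}, nonuniqueness requires $\iota(-(N+1)\vga)$ to be twice a point of $W_{g-1}$. This algebraic condition is of the kind treated in \cite{Zan}. In the example, \eqref{inW3} shows that it holds along the entire progression $N+1=jn_1$. But nonuniqueness also requires the corresponding divisor to lie on the sheet $y=\sqrt{R(x)}$, and this inequality holds along only part of the orbit.
\end{rk}

\end{document}
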